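# The constraint qualification in k-convex interpolation: how many points does the sign test guarantee?

Claude

*Autonomous unpublished manuscript*

Borwein and Lewis (1992) showed that the constraint qualification for convex interpolation holds exactly when the second divided differences of the data are positive, and noted that their proof fails for derivatives of order $k\ge3$. We determine how much of this sign test survives. Fix $k\ge3$ and put $h=\lfloor (k+1)/4\rfloor$. Among $N$ data points with positive $k$th divided differences, the largest subset satisfying the constraint qualification has worst-case size of order $(\log N)^{1/h}$ if $k\equiv0,3 \pmod 4$, and $(\log N/\log\log N)^{1/h}$ if $k\equiv1,2\pmod 4$. In our examples no larger subset has any $k$-convex interpolant. For equally spaced nodes the order is $\log N$ for every $k\ge3$. All implied constants depend only on $k$.

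*AMS Subject Classifications:* Primary 90C25, 41A29; Secondary 41A15, 05D10.

*Key words:* Constraint qualification, constrained interpolation, moment cone, B-spline, divided difference.

## Introduction

One of the models to which Borwein and Lewis (1992) apply their duality theory is the problem

$$
(\mathrm{CI}_k)\qquad \inf\{\|f^{(k)}\|_p \mid f(t)=b(t)\text{ for }t\in T,\ f^{(k)}\ge0,\ f\in L^k_p[0,1]\},
$$

where $T=\{t_1<\dots<t_N\}$. The constraint qualification asks for an interpolant with $f^{(k)}>0$ almost everywhere. This forces the divided differences $[t_i,\dots,t_{i+k}]b$ to be positive. For $k=2$ their Lemma 7.17 gives the converse. For $k\ge3$ the converse is false, and we ask on how many of the nodes it can be saved. The question is unaffected by increasing affine changes of variable, so we allow any real nodes.

**Definition.** The data $b:T\to\mathbb R$ are *positive* if $[t_i,\dots,t_{i+k}]b>0$ for each $i$. A set $S\subset T$ is *qualified* if $b$ agrees on $S$ with some $f\in C^k(\mathbb R)$ having $f^{(k)}>0$ everywhere. It is *extendable* if $b$ agrees on $S$ with a function

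$$
\pi(t)+\int (t-u)_+^{k-1}\,d\mu(u),
$$

where $\pi$ is a polynomial of degree less than $k$ and $\mu\ge0$ is a finite measure of compact support.

A qualified set satisfies the constraint qualification for every $p$. At the other extreme, Taylor's formula shows that the interpolation problem on a non-extendable set is inconsistent.

Let $R_k(n)$ be the least $N$ such that all positive data on $N$ nodes have a qualified set of $n$ nodes. We write $\asymp$ for equality up to positive factors depending only on $k$, for all large $n$.

**Theorem.** *Fix $k\ge3$ and let $h=\lfloor(k+1)/4\rfloor$. Then*

$$
\log R_k(n)\asymp\begin{cases}n^h, & k\equiv 0,3\pmod 4,\\ n^h\log n, & k\equiv1,2\pmod 4.\end{cases}
$$

*If only equally spaced nodes are allowed, the corresponding logarithm has order $n$ for every $k\ge3$. Both statements remain true with "extendable" in place of "qualified".*

Thus $R_k(n)$ is $2^{\Theta(n)}$ for $k=3,4$, it is $n^{\Theta(n)}$ for $k=5,6$, and it is $2^{\Theta(n^2)}$ for $k=7,8$. For $k\le2$, by contrast, positive data satisfy the constraint qualification on all their nodes.

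The extension of higher-order convex functions from finite sets goes back to Popoviciu (1934); see also Kopotun and Shadrin (2003) and Pinkus and Wulbert (2005). A six-point example of Rote, positive but not extendable for $k=3$, appears in Eliáš and Matoušek (2013).

The closest earlier work is Cibulka, Matoušek and Paták (2015). They show that for $k=3$ extendability cannot be tested on subsets of bounded size. The proof of their Theorem 1.2 bounds $R_3(n)$ by a Ramsey number for 5-tuples, which is of tower type. Their argument does not cover $k\ge4$, and they do not determine the order of growth for $k=3$. The problem of finding, in arbitrary data, a subset whose divided differences have a common sign is a different one; see Eliáš and Matoušek (2013) and Chen and Pohoata (2026). Here the signs agree from the outset.

Section 1 collects facts about divided differences, and Section 2 constructs the examples. Sections 3 and 4 show that the examples cannot be improved, and Section 5 assembles the results. The period four arises in both halves of the proof: each further factor of $n$ in $\log R_k(n)$ uses two of the $k$ available moments for obstructions on the left and two for obstructions on the right.

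## 1. Divided differences and hinges

Throughout, $k\ge3$ is fixed and "polynomial" means polynomial of degree less than $k$. Unless stated otherwise, constants depend only on $k$. For $S=\{s_1<\dots<s_m\}$ we write

$$
d^S\phi=([s_i,\dots,s_{i+k}]\phi)_{i=1}^{m-k}.
$$

This vector determines $\phi$ on $S$ up to a polynomial.

A *hinge* is a function $\psi(t)=\prod_{l=1}^{k-1}(t-u_l)_+$, and the $u_l$ are its *roots*. When all the roots equal $u$ we write $g_u$. The function $u\mapsto[s_0,\dots,s_k]g_u$ is a B-spline: it is continuous, positive on $]s_0,s_k[$ and zero elsewhere. We shall use the local linear independence of B-splines (Schumaker, 1981).

The first lemma is classical, and holds for differences of any order.

**Lemma 1.1.** *Let $\phi$ be a function on a finite set $X\subset\mathbb R$.*

(i) *For $s_0<\dots<s_k$ in $X$, the number $[s_0,\dots,s_k]\phi$ is a convex combination, with strictly positive weights, of those entries of $d^X\phi$ whose points lie in $[s_0,s_k]$.*

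(ii) *If $S\subset X$ and $d^S\phi$ has a subsequence with strictly alternating signs, then $d^X\phi$ has a subsequence with the same signs.*

**Proof.** If $z_0<\dots<z_{k+1}$ and $0<l<k+1$, the divided difference omitting $z_l$ equals

$$
\frac{z_l-z_0}{z_{k+1}-z_0}[z_0,\dots,z_k]\phi+\frac{z_{k+1}-z_l}{z_{k+1}-z_0}[z_1,\dots,z_{k+1}]\phi .
$$

When the $z_j$ belong to $X$, any $k+1$ consecutive points of $X$ in $[z_0,z_{k+1}]$ lie in $[z_0,z_k]$ or in $[z_1,z_{k+1}]$. So (i) follows by induction on $|X\cap[s_0,s_k]|$.

The formula also shows that, after one point of $X$ is deleted, the new $j$th difference is a convex combination of the old $j$th and $(j+1)$th. This gives (ii). □

The *hinges of $T$* are the hinges $\psi_i$ with roots $t_{i+1},\dots,t_{i+k-1}$, for $1\le i\le N-k$. The only nonzero entry of $d^T\psi_i$ is the $i$th, which is $1/(t_{i+k}-t_i)$. Hence on $T$,

$$
b=\pi+\sum_i w_i\psi_i,\qquad w_i=(t_{i+k}-t_i)\,[t_i,\dots,t_{i+k}]b. \tag{1.1}
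$$

The consecutive differences of $\psi_i$ of order $k-1$ are all $0$ or $1$. Lemma 1.1(i) therefore gives, for $s_0<\dots<s_k$ in $T$,

$$
0\le[s_0,\dots,s_k]\psi_i\le\frac1{s_k-s_0}. \tag{1.2}
$$

The first inequality is strict exactly when all the roots lie in $]s_0,s_k[$. In particular, every $k$th divided difference of positive data is positive.

For $|S|>k$, let $\mathcal M_S$ be the convex cone generated by the vectors $d^Sg_u$, $u\in\mathbb R$.

**Lemma 1.2.** *The cone $\mathcal M_S$ is closed, and $S$ is extendable if and only if $d^Sb\in\mathcal M_S$. If $S$ is extendable for the data $b-\varepsilon t^k$ with $\varepsilon>0$, then it is qualified for $b$.*

**Proof.** For $u\le s_2$ only the first entry of $d^Sg_u$ can be nonzero, and for $u\ge s_{m-1}$ only the last. So $\mathcal M_S$ is generated by the vectors with $u\in[s_2,s_{m-1}]$. These form a compact set of nonzero nonnegative vectors, and the first two assertions follow.

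The vectors $\int d^Sg_u\,x(u)\,du$, with $x$ continuous and strictly positive, form a dense convex subset of $\mathcal M_S$. They therefore include its interior. The vector $d^St^k=k\int d^Sg_u\,du$ is interior, because the B-splines are linearly independent. Hence $d^Sb$ is interior, and integrating the corresponding $x$ gives the required interpolant. □

Sets of at most $k$ nodes are always qualified. Since positivity is an open condition, Lemma 1.2 shows that $R_k(n)$ is unchanged if "qualified" is replaced by "extendable". The same holds for equally spaced nodes. We work with extendable sets from now on.

Let $e_m$ denote the $m$th elementary symmetric function.

**Lemma 1.3.** *Let $0\le s_0<\dots<s_k$ and $0\le m\le k-1$. Let $\psi$ be a hinge whose roots are positive and lie in $[2s_{k-m-1},\,s_{k-m}/2]$. Then $[s_0,\dots,s_k]\psi$ is within a factor $2^k$ of*

$$
\frac{e_m(u_1,\dots,u_{k-1})}{s_{k-m}\cdots s_k}.
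$$

**Proof.** We use induction on the order. For order one, $\psi$ is read as a unit step in the given interval, and its difference is $1/(s_1-s_0)$.

In general, $\psi=(t-u)\tilde\psi$ at the points $s_j$, where $u$ is one root and $\tilde\psi$ has the remaining roots $\tilde u$. Leibniz' rule gives

$$
[s_0,\dots,s_k]\psi=\frac{u-s_0}{s_k-s_0}[s_0,\dots,s_{k-1}]\tilde\psi+\frac{s_k-u}{s_k-s_0}[s_1,\dots,s_k]\tilde\psi .
$$

The coefficients are within a factor 2 of $u/s_k$ and $1$ respectively. The first term vanishes if $m=0$, and the second if $m=k-1$. Now use $e_m(u,\tilde u)=ue_{m-1}(\tilde u)+e_m(\tilde u)$. □

A *frame* is a sequence $\sigma=(\sigma_0<\dots<\sigma_{k+1})$ of nodes. We associate with it

$$
D^-=[\sigma_0,\dots,\sigma_k],\qquad D^+=[\sigma_1,\dots,\sigma_{k+1}],
$$

and, for $\sigma_0<y<\sigma_k$,

$$
r_\sigma(y)=\frac{D^+g_y}{D^-g_y},\qquad \Lambda_{\sigma,y}=D^+-r_\sigma(y)D^-.
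$$

Thus $\Lambda_{\sigma,y}$ annihilates $g_y$ and all polynomials. Put $K=4^kk$.

**Lemma 1.4.** (i) *Let $\phi$ be some $g_u$ or a hinge of $T$. Then $\Lambda_{\sigma,y}\phi\le0$ if all roots of $\phi$ are less than $y$, and $\Lambda_{\sigma,y}\phi\ge0$ if all are greater than $y$.*

(ii) *The function $r_\sigma$ vanishes on $]\sigma_0,\sigma_1]$, and increases continuously and strictly from $0$ to $\infty$ on $]\sigma_1,\sigma_k[$.*

(iii) *If $\sigma_0\ge0$, $y\in\,]\sigma_1,\sigma_k[$, and no entry of $\sigma$ lies in $]y/2,2y[$, then $r_\sigma(y)$ is within a factor $K$ of $y/\sigma_{k+1}$.*

**Proof.** (i) Suppose that the roots are less than $y$ and $\Lambda_{\sigma,y}\phi>0$. For $\lambda$ slightly greater than $D^-\phi/D^-g_y$, the vector $d^\sigma(\phi-\lambda g_y)$ has signs $(-,+)$.

These signs persist if we replace $g_y$ by a hinge with distinct roots just to the right of $y$, and treat $\phi$ likewise when $\phi=g_u$. Both functions are then hinges of a finite set $X\supset T$. On $X$, the nonzero differences of the combination are one positive entry followed by one negative entry. This contradicts Lemma 1.1(ii). The other case is the same, with $\lambda$ slightly smaller and the signs reversed.

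(ii) Monotonicity follows from (i), and strictness from local linear independence. The remaining claims follow from the supports of the two B-splines.

(iii) Apply Lemma 1.3 to $D^+g_y$ and $D^-g_y$. □

## 2. The examples

Our data will be sums of hinges in which every node, root and weight is a power of one large number $\Omega$. By Lemma 1.3, only the exponents matter. We first describe a condition on the exponents which prevents extension, and then arrange for it to occur in every large set of nodes.

**Definition 2.1.** A *line* is an affine function on $\mathbb R$. A *bend* is a concave function with exactly two affine pieces, meeting at an integer $c\in[1,k-2]$ called its *corner*. A *scheme* is a finite sequence of lines and bends in which every slope of each member is less than every slope of the next.

A *barrier* is a pair $(v,I)$, where $I$ is a set of consecutive members and $v\in I$ is a bend whose corner $c$ satisfies

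$$
2v(c)>\max_{\ell\in I}\ell(c-1)+\max_{\ell\in I}\ell(c+1). \tag{2.1}
$$

A set $S$ of lines is *free* if there is no barrier $(v,I)$ for which $S\cap I$ has at least $k$ members on each side of $v$. We write $|\Sigma|$ for the number of lines in a scheme $\Sigma$, and $\alpha(\Sigma)$ for the largest size of a free set.

**Theorem 2.2.** *For every scheme $\Sigma$ there are positive data on $|\Sigma|$ nodes having no extendable set of more than $\alpha(\Sigma)$ nodes.*

**Proof.** To a line of slope $\theta$ assign the node $\Omega^\theta$. To a bend $v$ assign the function

$$
\phi_v(t)=\Omega^{v(0)}\prod_{m=1}^{k-1}\bigl(t-\Omega^{v(m)-v(m-1)}\bigr)_+ ,
$$

and let $b=\sum_v\phi_v$. We let $\Omega\to\infty$; constants in this proof may depend on $\Sigma$.

Take nodes $z_0<\dots<z_k$. Then $[z_0,\dots,z_k]\phi_v=0$ unless the roots of $\phi_v$ lie between $z_0$ and $z_k$. In that case, suppose $m'+1$ of these nodes lie to their right. The roots are listed in nonincreasing order, so Lemma 1.3 shows that the difference is positive and of order $Q(m')$, where

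$$
Q(m)=\frac{\Omega^{v(m)}}{z_{k-m}\cdots z_k}.
$$

The ratio $Q(m)/Q(m-1)$ is a root divided by $z_{k-m}$. It is less than 1 for $m\le m'$ and greater than 1 for $m>m'$. Therefore

$$
0\le[z_0,\dots,z_k]\phi_v=O(Q(m))\quad\text{for every } m=0,\dots,k-1. \tag{2.2}
$$

Now let $S$ be a set which is not free, with barrier $(v,I)$ and corner $c$. Choose nodes $s_0<\dots<s_{k+2}$ from $S\cap I$, exactly $c+2$ of them to the right of $v$. For $j=0,1,2$ put

$$
D_j=[s_j,\dots,s_{j+k}],\qquad \Pi_j=s_{k-c+1}\cdots s_{k+j},
$$

and let $L=\max_{\ell\in I}\ell$. Only bends in $I$ contribute to $D_jb$. By (2.2), and by the contribution of $v$ itself,

$$
D_0b=O\bigl(\Omega^{L(c-1)}/\Pi_0\bigr),\qquad D_2b=O\bigl(\Omega^{L(c+1)}/\Pi_2\bigr),\qquad \Omega^{v(c)}/\Pi_1=O(D_1b). \tag{2.3}
$$

By (2.1) there is an $\eta$ with

$$
L(c+1)-v(c)<\eta<v(c)-L(c-1).
$$

Since $L\ge v$, the number $\eta$ lies between the two slopes of $v$. Put $y=\Omega^\eta$. Let $r_0$ and $r_1$ be the values $r_\sigma(y)$ for the frames $(s_0,\dots,s_{k+1})$ and $(s_1,\dots,s_{k+2})$. As $1\le c\le k-2$, Lemma 1.4(iii) applies to both frames, so $r_j$ has order $y/s_{k+1+j}$.

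Lemma 1.4(i) gives, for every $u$,

$$
D_1g_u\le r_0D_0g_u+r_1^{-1}D_2g_u .
$$

Indeed, the first term on the right suffices if $u\le y$, and the second if $u\ge y$. Were $S$ extendable, $b$ would satisfy the same inequality. Then (2.3) would give

$$
\Omega^{v(c)}=O\bigl(\Omega^{L(c-1)+\eta}+\Omega^{L(c+1)-\eta}\bigr),
$$

which fails for large $\Omega$.

Thus, for large $\Omega$, every extendable set is free, and $d^Tb\ge0$. Adding $\varepsilon t^k$ makes the data positive. For small $\varepsilon>0$ this creates no new extendable sets, since the cones $\mathcal M_S$ are closed. □

### *Substitution*

We build schemes by replacing lines with very small copies of other schemes. Replacing points by small copies is a familiar device; compare Eliáš and Matoušek (2013, Section 4).

To *substitute* $\Sigma'$ for a line $x$ of $\Sigma$, we replace $x$ by the sequence $(x+\varepsilon\ell)_{\ell\in\Sigma'}$, with $\varepsilon>0$ sufficiently small. The result is a scheme. Barriers of $\Sigma'$ remain barriers in the copy, since (2.1) is unaffected by positive scaling and by adding an affine function. Barriers of $\Sigma$ persist by continuity, with the whole copy replacing $x$ in $I$. We write $\Sigma[\Sigma']$ for the result of substituting $\Sigma'$ for every line, and put $\Sigma^1=\Sigma$ and $\Sigma^{j+1}=\Sigma[\Sigma^j]$.

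**Definition 2.3.** A scheme is *right-guarded* if, for each line $x$ but the last, there is a barrier $(v,I)$ such that $v$ lies between $x$ and the next line, and $I$ contains $x$ and all later members. *Left-guarded* is defined symmetrically.

**Lemma 2.4.** *If $\Sigma$ is guarded on both sides, then $|\Sigma^n|=|\Sigma|^n$ and $\alpha(\Sigma^n)\le(k-1)(\alpha(\Sigma)+2n)$.*

**Proof.** The count of lines is clear. Let $S$ be free in $\Sigma[\Sigma^j]$. If one copy of $\Sigma^j$ contains $k$ members of $S$, the guards allow at most $k-1$ members on each side of that copy. Then $|S|\le\alpha(\Sigma^j)+2(k-1)$.

Otherwise every copy contains at most $k-1$ members. The lines of $\Sigma$ whose copies meet $S$ form a free set, so $|S|\le(k-1)\alpha(\Sigma)$. The result follows by induction. □

To apply this lemma again we must supply new guards. The next notion records how much room there is for them.

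**Definition 2.5.** For integers $0\le p<q\le k-1$, a scheme is *graded by* $(p,q)$ if the values of its members at $p$ strictly decrease along the sequence, and their values at $q$ strictly increase.

The slopes are ordered, so this property persists when $p$ is lowered or $q$ is raised. It is also preserved when one scheme graded by $(p,q)$ is substituted in another.

**Examples 2.6.** (i) For $1\le c\le k-2$, let $B_c$ consist of the following three functions of $m$:

$$
-3(m-c),\qquad 4-2|m-c|,\qquad 3(m-c).
$$

Their values are $3,2,-3$ at $c-1$, and $-3,2,3$ at $c+1$. So $B_c$ is graded by $(c-1,c+1)$. Since $8>3+3$, it is guarded on both sides. Let $B_c^R$ be $B_c$ without its last line, and $B_c^L$ be $B_c$ without its first. In each of these the bend still forms a barrier with the whole scheme.

(ii) Let $P_{c,1}$ be a single line. Obtain $P_{c,j+1}$ by substituting $P_{c,j}$ for the first line of $B_c$. Then $P_{c,n}$ has $n$ lines, is left-guarded, and is graded by $(c-1,c+1)$.

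**Lemma 2.7.** *Let $\Sigma$ be graded by $(p,q)$.*

(i) *If $p\ge2$, then $\Sigma[B^R_{p-1}]$ is right-guarded and graded by $(p-2,q)$.*

(ii) *If $q\le k-3$, then $\Sigma[B^L_{q+1}]$ is left-guarded and graded by $(p,q+2)$.*

*Each operation preserves the number of lines and any existing guards, and does not increase $\alpha$.*

**Proof.** In (i), both schemes are graded by $(p-2,q)$, so the result is too. Every member of $\Sigma$ following a line $x$ is strictly less than $x$ at both $p-2$ and $p$. For small $\varepsilon$, we may therefore add all later members to the barrier in the copy replacing $x$, without changing either maximum in (2.1). This gives the guard.

Part (ii) is symmetric. The last assertion holds because each copy has one line and all old barriers persist. □

**Theorem 2.8.** *Let $h\ge1$ and $n\ge2$. There are positive data whose extendable sets all have $O(n)$ nodes, on*

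(i) *$2^{n^h}$ nodes, if $k\ge4h-1$;*

(ii) *$n^{n^h}$ nodes, if $k\ge4h+1$.*

**Proof.** By a *round* we mean applying both parts of Lemma 2.7 and then taking the $n$th power. A round changes the grading from $(p,q)$ to $(p-2,q+2)$ and raises the number of lines to the power $n$. By Lemma 2.4, it preserves the property $\alpha=O(n)$.

For (i), start with $(B_{2h-1})^n$. This has $2^n$ lines, $\alpha=O(n)$, and grading $(2h-2,2h)$. There is room for $h-1$ rounds, ending with grading $(0,4h-2)$.

For (ii), apply Lemma 2.7(i) to $P_{2h+1,n}$ and take the $n$th power. This gives $n^n$ lines, $\alpha=O(n)$, and grading $(2h-2,2h+2)$. There is again room for $h-1$ rounds, ending with grading $(0,4h)$.

In both cases Theorem 2.2 supplies the data. □

## 3. The centre of a frame

We now turn to finding extendable sets. In this section and the next, $b$ denotes fixed positive data on $T$.

**Definition 3.1.** The *centre* of a frame $\sigma$ is the unique point $\rho(\sigma)\in\,]\sigma_1,\sigma_k[$ with $r_\sigma(\rho(\sigma))=D^+b/D^-b$.

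So the centre is the position of the single point mass $\mu$ that interpolates the data on $\sigma$. For $k=3$, comparing $\rho(\sigma)$ with $\sigma_2$ gives the colouring used by Cibulka, Matoušek and Paták (2015). The property that leads to sharp bounds is that $\rho$ is almost monotone, even when $T$ is not extendable.

Call $S\subset T$ *sparse* if any two of its points are separated by at least $k-1$ other nodes of $T$.

**Theorem 3.2.** *Suppose that $\sigma_j\le\sigma'_j$ for every $j$. Then there are no two points $y<y'$ of a sparse set with $\rho(\sigma')<y<y'<\rho(\sigma)$.*

**Proof.** If there were, some hinge $\psi$ of $T$ would have all its roots in $]\rho(\sigma'),\rho(\sigma)[$, which is contained in $]\sigma_1',\sigma_k[$. For any frame define

$$
E\phi=\frac{D^+\phi}{D^+b}-\frac{D^-\phi}{D^-b}.
$$

This is a positive multiple of the functional $\Lambda$ at the centre. By Lemma 1.4(i), $E\psi\le0$ for $\sigma$ and $E\psi\ge0$ for $\sigma'$.

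Pass from $\sigma$ to $\sigma'$ by changing one entry at a time, beginning with the last and skipping entries that agree. At some step $E\psi$ passes from a nonpositive to a nonnegative value. The union of the two frames at this step is a set $\xi=\{\xi_0<\dots<\xi_{k+2}\}$ with $\xi_1\le\sigma'_1$ and $\xi_{k+1}\ge\sigma_k$. Write $E_j$ for the functional of the frame omitting $\xi_j$. Then for some $l$,

$$
E_{l+1}\psi\le0\le E_l\psi. \tag{3.1}
$$

We claim that $E_j$ is a positive combination of $E_i$ and $E_m$ whenever $i<j<m$. (Compare the one-switch property in Chen and Pohoata, 2026.) Up to scale, $E_j$ is the only functional on its frame that annihilates $b$ and the polynomials. Its coefficients alternate strictly in sign, the last being positive. So $E_i$ and $E_m$ have coefficients of opposite sign at $\xi_j$, and some positive combination of them is a multiple of $E_j$. The coefficient at $\xi_m$ shows that this multiple is positive, proving the claim.

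From (3.1) we now obtain $E_{k+2}\psi\le0\le E_0\psi$. In terms of

$$
q_j=\frac{[\xi_j,\dots,\xi_{j+k}]\psi}{[\xi_j,\dots,\xi_{j+k}]b},\qquad j=0,1,2,
$$

this says that $q_1\le\min(q_0,q_2)$. Also $q_1>0$, since the roots of $\psi$ lie in $]\xi_1,\xi_{k+1}[$.

The function $\phi=\psi-q_1b$ therefore has $d^\xi\phi$ of the form $(\ge0,\,0,\,\ge0)$, while all but at most one of the entries of $d^T\phi$ are strictly negative. A small perturbation of $\phi$ keeps these entries negative and gives $d^\xi\phi$ the signs $(+,-,+)$. This contradicts Lemma 1.1(ii). □

**Definition 3.3.** Let $1\le p,q\le k$. A sparse set $S$ has *type* $(p,q)$ if, for every frame $\sigma\subset S$ and every $y\in S$,

$$
y<\sigma_p\ \Rightarrow\ y\le\rho(\sigma),\qquad\qquad y>\sigma_q\ \Rightarrow\ y\ge\rho(\sigma). \tag{3.2}
$$

Every sparse set has type $(1,k)$. Types pass to subsets, and persist when $p$ is lowered or $q$ is raised.

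A set of type $(p,q)$ with $p>q$ has at most $k+3$ points. Otherwise we could choose a frame with two further points $y<y'$ between $\sigma_q$ and $\sigma_{q+1}$, and (3.2) would give $y'\le\rho(\sigma)\le y$.

We shall also use *reflection*, which replaces $T$ by $-T$ and $b$ by $(-1)^kb(-\,\cdot)$. Since $(-1)^kg_u(-t)$ differs from $g_{-u}(t)$ by a polynomial, reflection preserves extendability and reflects centres. It preserves positivity, reverses the order of the weights in (1.1), and changes type $(p,q)$ to type $(k+1-q,\,k+1-p)$.

**Lemma 3.4.** *Let $M\ge2$. Suppose that $S$ has type $(p,q)$ with $q-p\ge2$, and $|S|\ge M^{2n}$. Then $S$ contains one of the following:*

(i) *a set of $n$ points of type $(p,p+1)$ or $(q-1,q)$;*

(ii) *a set of $M$ points of type $(p+2,q-2)$.*

*If $S$ is equally spaced, the set in* (ii) *may be taken equally spaced.*

**Proof.** We maintain a set $A$ of consecutive points of $S$, initially of size $M^{2n}$. Suppose that $|A|=M^{j+1}$ with $j\ge1$. Let $G$ consist of the points of $A$ with ranks $1+i(M^j+1)$, for $0\le i<M$. Between neighbours in $G$ lie exactly $M^j$ points of $A$.

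If $G$ has type $(p+2,q-2)$, we stop. Otherwise there is a frame $\sigma\subset G$ permitting one of two steps.

(a) If $\rho(\sigma)>y$, where $y$ is the successor of $\sigma_{q-2}$ in $G$, record $\max G$ and replace $A$ by $A\cap\,]\sigma_{q-2},y[$.

(b) If $\rho(\sigma)<y$, where $y$ is the predecessor of $\sigma_{p+2}$ in $G$, record $\min G$ and replace $A$ by $A\cap\,]y,\sigma_{p+2}[$.

After $2n-1$ steps, one kind has occurred $n$ times. By reflection we may assume it is (a). Let $S'$ be the set recorded at these steps; its points were recorded in decreasing order. We show that it has type $(q-1,q)$.

Take a frame $\sigma'\subset S'$ and a point $y'\in S'$ with $y'<\sigma'_{q-1}$. Let $G,\sigma,y$ belong to the step that recorded $\sigma'_{q-1}$. The points $\sigma'_0,\dots,\sigma'_{q-2}$ and $y'$ were recorded later, so they lie in $]\sigma_{q-2},y[$. The other entries of $\sigma'$ are at least $\max G$. Thus $\sigma'_j\ge\sigma_j$ for every $j$. Since $y'<y<\rho(\sigma)$, Theorem 3.2 gives $\rho(\sigma')\ge y'$. The second condition in (3.2) is inherited from $S$. □

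For $n\ge2$ and integers $w\ge-1$, define

$$
\Phi_{-1}(n)=\Phi_0(n)=1,\qquad \Phi_1(n)=\Phi_2(n)=\log n,\qquad \Phi_{w+4}(n)=n\,\Phi_w(n).
$$

Then $\Phi_k$ is the function appearing in the theorem of the Introduction.

**Corollary 3.5.** *There is a constant $C$ with the following property. Suppose that $S$ has type $(p,q)$ with $q<k$ and $w=q-p+1\ge-1$, and that $\log|S|\ge C\Phi_w(n)$. Then $S$ contains a set of $n$ points of type $(a,a+1)$, for some $a$ with $p\le a\le q$.*

**Proof.** For $w\le0$ the hypothesis is impossible once $C>\log(k+3)$. For $w=1,2$, take $a=p$. For $w\ge3$, apply Lemma 3.4, with $M$ the size required for $w-4$. Only finitely many values of $w$ occur, so one constant serves for all. □

## 4. Interpolation on sets of narrow type

We next extract large extendable subsets from sets of type $(a,a+1)$. The two end types are treated by a sweep through the nodes. For the other types we first find nodes that grow geometrically, and then solve a diagonally dominant system.

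### *The end types*

**Theorem 4.1.** *A set of $m$ points of type $(1,2)$ or $(k-1,k)$ contains an extendable set of at least $(m-3)/2$ points.*

**Proof.** By reflection, assume that $S=\{s_1<\dots<s_m\}$ has type $(k-1,k)$. We may assume $m>k$. Consider residuals

$$
e=b-\pi-\sum_l c_lg_{u_l},\qquad c_l\ge0.
$$

Suppose that $y\in S$, that every $u_l\le y$, and that $e$ vanishes at $k-1$ points of $S$ not exceeding $y$. We claim that for $y<z<z'<z''$ in $S$ there is a $\theta\in\,]0,1[$ with

$$
\frac{e}{g_y}(z')\le\theta\,\frac{e}{g_y}(z)+(1-\theta)\,\frac{e}{g_y}(z''). \tag{4.1}
$$

Let $\sigma$ consist of the $k-1$ zeros followed by $z,z',z''$, and put $\Lambda=\Lambda_{\sigma,y}$. The type gives $\rho(\sigma)\ge y$, so $\Lambda b\ge0$. Lemma 1.4(i) then gives $\Lambda e\ge0$, whereas $\Lambda g_y=0$. Both $e$ and $g_y$ vanish at the first $k-1$ points of $\sigma$, and the last three coefficients of $\Lambda$ have signs $+,-,+$. This yields (4.1).

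Say that we have *reached* $i$ if there are a residual $e$ with all $u_l\le s_i$, and a set $Z\subset\{s_1,\dots,s_i\}$ of zeros of $e$, such that

$$
|Z|\ge\max(k-1,\,i/2),\qquad 0\le\frac{e}{g_{s_i}}(s_{i+1})\le\frac{e}{g_{s_i}}(s_{i+2}).
$$

We reach $k-1$ by taking $e=b-\pi$, where $\pi$ interpolates $b$ at $s_1,\dots,s_k$.

Suppose we have reached $i\le m-4$. By (4.1), $e/g_{s_i}$ is nonnegative and nondecreasing on $s_{i+1},\dots,s_m$. There are two cases.

*Case 1: $(e/g_{s_{i+1}})(s_{i+2})\le(e/g_{s_{i+1}})(s_{i+3})$.* Subtract from $e$ the nonnegative multiple of $g_{s_i}$ that makes it vanish at $s_{i+1}$. The new residual vanishes on $Z$ and is nonnegative at all later points of $S$. It still satisfies the inequality defining this case, because $g_{s_i}/g_{s_{i+1}}$ is decreasing. So we reach $i+1$, with the set $Z\cup\{s_{i+1}\}$.

*Case 2: this inequality fails.* By continuity there is a $u\in[s_i,s_{i+1}]$ such that $e/g_u$ takes the same value $c\ge0$ at $s_{i+2}$ and $s_{i+3}$. The residual $e-cg_u$ vanishes at both points and on $Z$. By (4.1) with $y=s_{i+1}$, it is nonnegative at $s_{i+4}$. So we reach $i+2$, with the set $Z\cup\{s_{i+2}\}$.

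Eventually we reach some $i\ge m-3$, and the corresponding set $Z$ is extendable. □

### *The interior types*

Call a finite set *geometric* if its points are positive and the ratio of each to its predecessor is at least $4K^2$.

**Lemma 4.2.** *There is a constant $C$ such that every set $G$ of type $(2,k-1)$ with $|G|\ge Cm^2$ contains $m$ points which become geometric after a translation and possibly a reflection.*

**Proof.** Suppose there are no such $m$ points, and put $\varepsilon=2^{-k}/(6K)$.

Given $A\subset G$, classify its interior points by the nearer endpoint of $A$, and by the integer part of the logarithm, to base $1+\varepsilon$, of the distance to that endpoint. Only $O(m)$ classes are nonempty: otherwise, representatives of suitably spaced classes would supply the $m$ points. So some class $A'$ contains a fraction of order at least $1/m$ of the interior points. It satisfies

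$$
\operatorname{diam}A'\le\varepsilon\operatorname{dist}(A',\{\min A,\max A\}). \tag{4.2}
$$

Apply this to $G$ with its first and last points removed. Split the resulting class into left and right halves, and apply it again to each half. If $C$ is large, we obtain sets $J_1<J_2$, each of $k+2$ points and of diameter at most $\varepsilon\delta$, where $\delta=\operatorname{dist}(J_1,J_2)$.

Let $W_j$ be the sum of the weights in (1.1) over the hinges with all roots in $[\min J_j,\max J_j]$. Since $G$ is sparse, $W_j>0$. We show that $W_1\ge2W_2$. The reflected argument gives $W_2\ge2W_1$, a contradiction.

Translate so that $\min J_1=0$, and let $\beta<\beta'$ be the last two points of $G$. The first use of (4.2) gives $\beta\ge2\max J_2$. Let $\sigma$ consist of the first $k$ points of $J_1$ followed by $\beta,\beta'$. Let $y$ be the $(k+1)$th point of $J_1$, and put

$$
\Lambda=\Lambda_{\sigma,y},\qquad \gamma=\frac{2^{-k}\delta}{3\beta\beta'} .
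$$

The type gives $\rho(\sigma)\le y$, so $\Lambda b\le0$. By Lemma 1.4,

$$
r_\sigma(y)\le r_\sigma(2\varepsilon\delta)\le\frac{2K\varepsilon\delta}{\beta'}=\gamma\beta .
$$

Together with (1.2), this gives $\Lambda\psi\ge D^+\psi-\gamma$ for every hinge $\psi$ of $T$.

For the hinges counted in $W_1$, we conclude that $\Lambda\psi\ge-\gamma$. For those counted in $W_2$, Lemma 1.3 gives $D^+\psi\ge3\gamma$, so $\Lambda\psi\ge2\gamma$. By sparseness, every other hinge either has all its roots greater than $y$ or has $D^-\psi=0$, and in both cases $\Lambda\psi\ge0$. Hence

$$
0\ge\Lambda b\ge\gamma(2W_2-W_1),
$$

as required. □

**Theorem 4.3.** *Let $2\le a\le k-2$. A geometric set of $8n$ points of type $(a,a+1)$ contains an extendable set of $n$ points.*

**Proof.** We may assume $n>k$. Divide the set into consecutive blocks $Y_1,\dots,Y_n$ of eight points. A *$j$-frame* is a frame with $\sigma_l\in Y_{j-a+l}$ for every $l$. We shall choose a node $x_j$ and a mass position $\tau_j$ in each block. Write $Y_j=\{y_1<\dots<y_8\}$.

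If every $j$-frame has centre at least $y_4$, or if there are no $j$-frames, take $x_j=y_1$ and $\tau_j=y_3$. Otherwise take $x_j=y_8$ and $\tau_j=y_6$. In the latter case, every $(j-1)$-frame has centre at most $y_5$, by Theorem 3.2.

Let $\rho_j$ and $r_j$ be the centre and ratio function of the frame $(x_{j-a},\dots,x_{j-a+k+1})$, whenever this frame exists. The type gives $\rho_{j-1}\le y_2$ in the first case and $\rho_j\ge y_7$ in the second. So in both cases the neighbours $\tau_j^\pm$ of $\tau_j$ in $Y_j$ satisfy

$$
\rho_{j-1}\le\tau_j^-<\tau_j<\tau_j^+\le\rho_j ,
$$

with undefined terms omitted. None of the three middle points is $x_j$. Since $2\le a\le k-2$ and the set is geometric, Lemma 1.4(ii) and (iii) give

$$
4r_j(\tau_j)\le r_j(\rho_j)\le\tfrac14r_j(\tau_{j+1}). \tag{4.3}
$$

For indices $i,j$ between $a+1$ and $n+a-k$, put

$$
D_i=[x_{i-a},\dots,x_{i-a+k}],\qquad A_{ij}=\frac{D_ig_{\tau_j}/D_ib}{D_jg_{\tau_j}/D_jb}.
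$$

Then $A_{jj}=1$ and $r_i(\rho_i)=D_{i+1}b/D_ib$. By (4.3) and Lemma 1.4(i), we have $A_{i+1,j}\le A_{ij}/4$ for $i\ge j$, and $A_{ij}\le A_{i+1,j}/4$ for $i<j$. Hence

$$
0\le A_{ij}\le4^{-|i-j|}.
$$

We finish with a standard argument (compare Kaykobad, 1985). The matrix $A-I$ is nonnegative, with row sums at most $2/3$. So $c\mapsto\mathbf 1-(A-I)c$ is a contraction of the unit cube into itself. Its fixed point $c\ge0$ satisfies $Ac=\mathbf 1$. Consequently

$$
\sum_j c_j\,\frac{D_jb}{D_jg_{\tau_j}}\,g_{\tau_j}
$$

has the same $k$th divided differences as $b$ on $\{x_1,\dots,x_n\}$, and this set is extendable. □

## 5. The main results

We can now combine the examples of Section 2 with the selection arguments of Sections 3 and 4.

**Theorem 5.1.** *For each fixed $k\ge3$, $\log R_k(n)\asymp\Phi_k(n)$.*

**Proof.** The lower bound follows from Theorem 2.8 with $h=\lfloor(k+1)/4\rfloor$, after rescaling $n$ by a constant.

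For the upper bound, we first choose an integer $M$ with $\log M=O(\Phi_{k-4}(n))$ such that every set of $M$ points of type $(3,k-2)$ contains an extendable set of $n$ points.

If $k=3$ or $4$, take $M=k+4$, so that there are no such sets. If $k\ge5$, Lemma 4.2 gives a subset of size of order $\sqrt M$ which we may assume geometric, since translation and reflection preserve the type $(3,k-2)$. For a suitable $M$ with $\log M=O(\Phi_{k-4}(8n))$, Corollary 3.5 finds in this subset $8n$ points of type $(a,a+1)$, where $3\le a\le k-2$. Theorem 4.3 then applies.

Now take positive data on $kM^{2(2n+3)}$ nodes, and keep every $k$th node. This gives a sparse set, which has type $(1,k)$. By Lemma 3.4 it contains either $M$ points of type $(3,k-2)$, or $2n+3$ points of type $(1,2)$ or $(k-1,k)$. In the first case the choice of $M$ gives an extendable set of $n$ points, and in the second case Theorem 4.1 does. By Lemma 1.2,

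$$
\log R_k(n)=O(n\log M)=O(\Phi_k(n)).\qquad\square
$$

### *Equally spaced nodes*

The nodes in Section 2 are very unevenly spaced. With equal spacing, the dependence on $k$ disappears from the order of growth, but an exponential loss remains.

**Theorem 5.2.** *Fix $k\ge3$.*

(i) *There is a constant $C$ such that positive data on at least $C^n$ equally spaced nodes always have a qualified set of $n$ nodes.*

(ii) *On every set of $N$ nodes there are positive data with no extendable set of more than $k+(2k-1)(1+\log_2N)$ nodes.*

**Proof.** (i) After any translation or reflection, an equally spaced set of $M$ points has geometric subsets of size only $O(\log M)$. By Lemma 4.2, for a sufficiently large constant $M$ it cannot have type $(2,k-1)$. It therefore cannot have type $(3,k-2)$. With this $M$, Lemma 3.4 always supplies an end type, and the last paragraph of the previous proof gives the result.

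(ii) Suppose that $S=\{s_1<\dots<s_m\}$ has at least $k+1$ points strictly on each side of the roots of $\psi_i$. We claim that $d^S\psi_i\notin\mathcal M_S$.

Otherwise $\psi_i=\pi+\int g_u\,d\mu(u)$ on $S$, with $\mu\ge0$ carried by $]s_1,s_m[$. The first and last entries of $d^S\psi_i$ vanish, so $\mu$ is carried by $[s_{k+1},s_{m-k}]$. The first $k$ nodes then give $\pi=0$, and the last $k$ give the polynomial identity

$$
\prod_{l=1}^{k-1}(t-t_{i+l})=\int(t-u)^{k-1}\,d\mu(u).
$$

Differentiate $k-3$ times. By Rolle's theorem, the left side becomes a quadratic with two distinct real zeros. The right side becomes nonnegative. This contradiction proves the claim.

Now put $b=\sum_i\Omega^{\nu(i)}\psi_i$, where $2^{\nu(i)}$ is the largest power of 2 dividing $i$. These data are positive. For $|S|>k$, the indices with $d^S\psi_i\ne0$ form a nonempty interval. On it $\nu$ has a unique maximizer $i(S)$, and

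$$
\Omega^{-\nu(i(S))}d^Sb\to d^S\psi_{i(S)}\qquad\text{as }\Omega\to\infty .
$$

The cones $\mathcal M_S$ are closed. So for large $\Omega$, every extendable $S$ with $|S|>k$ has at most $k$ points on one side of the roots of $\psi_{i(S)}$.

Delete these points from $S$, together with any of the roots. This removes at most $2k-1$ points. The remaining set is extendable, and either has at most $k$ points or has a smaller value of $\nu(i(S))$. Since $0\le\nu\le\log_2N$, the bound follows. □

Theorems 5.1 and 5.2, together with Lemma 1.2, prove the theorem stated in the Introduction.
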